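\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Convergence and divergence of the Bogle--Perkins update for constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inexact Newton-like conditional gradient method when its matrices come from the Bogle--Perkins (least relative change) update and the Jacobian is never recomputed. If no entry in the sparsity pattern of the Jacobian vanishes at the root, we prove local convergence under a majorant condition. The convergence is superlinear when the tolerances tend to zero, even for roots on the boundary of the feasible set. We show that the condition on the entries is sharp and that, without it, failure can be typical: for a polynomial system with a single, regular root, the iteration started with the exact Jacobian diverges geometrically from a set of density one at the root. A positive lower bound on the weights of the update restores local convergence.
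\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Bogle--Perkins update; conditional gradient method; local convergence; divergence.

\section{Introduction}

Given a continuously differentiable map $F$ from an open set $\Omega\subset\R^n$ to $\R^n$ and a compact convex set $C\subset\Omega$, we are concerned with the problem
\begin{equation}\label{eq:p}
F(x)=0,\quad x\in C.
\end{equation}
Gon\c calves and Melo \cite{GM} solve \eqref{eq:p} by Newton steps, each followed by a conditional gradient (CondG) procedure that restores feasibility. The INL-CondG method of Gon\c calves and Oliveira \cite{GO} allows inexact linear solves and replaces $F'(x_k)$ by a matrix $M_k$. Its convergence theorem assumes that $\|M_k^{-1}F'(x_k)-I\|\le\omega_2<1$ at every iteration.

Two implementations in \cite{GO} obtain $M_k$ from a sparse secant update. The Broyden--Schubert update \cite{Br,Sc} minimizes the absolute change of the entries. The Bogle--Perkins update \cite{BP} minimizes their relative change, so it does not depend on the units of the variables or of the equations. In \cite{GO} both are restarted from a finite-difference Jacobian every five iterations, and the authors report that robustness appears to depend on these restarts. This raises the question of whether the Bogle--Perkins implementation is locally convergent without them.

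For the Broyden and Broyden--Schubert updates without constraints, local superlinear convergence is classical \cite{BDM,Ma}, and explicit rates for Broyden's method are given in \cite{LYZ}. A local analysis of Broyden's update combined with CondG appears in \cite{SFS}. The general least-change theories \cite{DW,Mz} work with norms that are fixed, or that approach a fixed norm as the iterates approach the root. They do not cover the Bogle--Perkins update, whose norm depends on $M_k$, a matrix that need not tend to the Jacobian. The globalized methods in \cite{GO2,MMP} use this update, but their analyses impose assumptions on the matrices or steps it produces. We know of no local convergence theorem or counterexample for it, even without constraints.

The answer depends on whether an entry in the sparsity pattern vanishes at the root, as happens when a variable enters an equation only through its square and equals zero at the root. If no entry vanishes, the method converges locally, with the asymptotic bound that \cite{GO} obtains for exact Jacobians. If one does, a single update can halve a correct entry, however accurate the initial data are. Our main negative result goes further: it gives a system, solved by Newton's method in two steps from every point, on which the Bogle--Perkins iteration diverges from all but a vanishing fraction of the starting points near the root.

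Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:method} contains the method and the statements of the results. The convergence theorem is proved in Section~\ref{sec:pos} and the two negative theorems in Section~\ref{sec:neg}. Some remarks close the paper.

\subsection{Notation and basic assumptions}\label{sec:not}

Throughout, $x_*\in C$ is a root of $F$ and $J:=F'(x_*)$ is nonsingular. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B(x,R)$ for an open ball, $\be_i$ for the coordinate vectors, and $\mathrm{cond}(A)=\|A\|\|A^{-1}\|$. A sparsity pattern $Z\subset\{1,\dots,n\}^2$ is fixed, and $\cS$ is the space of matrices that vanish outside $Z$. We assume that $F'(x)\in\cS$ for all $x\in C$.

A \emph{weight} is a function $g:\R\to[0,\infty)$ with $|g(m)-g(m')|\le|m-m'|$ for all $m,m'$. If $g(M_{ij})>0$ for all $(i,j)\in Z$, we equip $\cS$ with the inner product
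\[
\langle A,B\rangle_M:=\sum_{(i,j)\in Z}\frac{A_{ij}B_{ij}}{g(M_{ij})^2}
\]
and the corresponding norm $\|\cdot\|_M$.

\section{The method and its local convergence analysis}\label{sec:method}

We consider the method of \cite{GO} with the following rule for its matrices.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Secant INL-CondG method}
\begin{description}
\item[Step 0.] Take $x_0\in C$, $M_0\in\cS$, a weight $g$ and tolerances $\theta_k\ge0$. Put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise find $s_k$ and a residual $r_k$ with $M_ks_k=-F(x_k)+r_k$, and put $y_k=x_k+s_k$.
\item[Step 2.] Find $x_{k+1}\in C$ such that
\begin{equation}\label{eq:condg}
\langle x_{k+1}-y_k,\,u-x_{k+1}\rangle\ge-\theta_k\|s_k\|^2\quad\text{for all }u\in C.
\end{equation}
\item[Step 3.] With $d=x_{k+1}-x_k$ and $M=M_k$, define $M_{k+1}\in\cS$ by
\begin{equation}\label{eq:upd}
(M_{k+1})_{ij}=M_{ij}+\frac{g(M_{ij})^2d_j\,[F(x_{k+1})-F(x_k)-Md]_i}{\sum_{l:(i,l)\in Z}g(M_{il})^2d_l^2},\quad (i,j)\in Z.
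\end{equation}
A row with zero denominator is left unchanged. Increase $k$ by one and return to Step 1.
\end{description}
\end{minipage}}
\medskip

\noindent{\bf Remarks.} 1) Inequality \eqref{eq:condg} is the stopping test of the CondG procedure in \cite{GM,GO}, and it is the only property of that procedure we use. For $\theta_k=0$ it defines the Euclidean projection of $y_k$ onto $C$. 2) The weight $g\equiv1$ gives the Broyden--Schubert update and $g(m)=|m|$ gives the Bogle--Perkins update. 3) If the denominator of row $i$ is nonzero, that row satisfies the secant equation $M_{k+1}d=F(x_{k+1})-F(x_k)$. Variants that bound the denominator below by a constant lose this property near the root and are not considered here.

\medskip
Our first result gives convergence when the weights at the root are positive.

\begin{theorem}\label{th:pos}
Assume that $g(J_{ij})>0$ for all $(i,j)\in Z$, and choose $c_1,c_2>0$ such that
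\[
\|J^{-1}A\|\le c_1\|A\|_J,\qquad \|A\|_J\le c_2\|J^{-1}A\|,\qquad A\in\cS.
\]
Let $f:[0,R)\to\R$ be continuously differentiable and satisfy
\begin{equation}\label{eq:maj}
\|J^{-1}[F'(x)-J]\|\le f'(\|x-x_*\|)-f'(0),\quad x\in C\cap B(x_*,R),
\end{equation}
together with
\begin{itemize}
\item[{\bf h1.}] $f'(0)=-1$ and $f'$ is nondecreasing;
\item[{\bf h2.}] $(1+f'(t))^2/t$ is integrable near $t=0$.
\end{itemize}
Fix $\chi\in[0,1)$ and put $q=(1+\chi)/2$. Suppose that, for some invertible matrices $P_k$ and scalars $\eta_k\ge0$,
\begin{equation}\label{eq:res}
\|P_kr_k\|\le\eta_k\|P_kF(x_k)\|,\qquad \chi_k:=\vartheta_k+(1+\vartheta_k)\sqrt{2\theta_k}\le\chi,
\end{equation}
where $\vartheta_k:=\eta_k\,\mathrm{cond}(P_kM_k)$. Let $x_0\in C\cap B(x_*,R)$ and $M_0\in\cS$ satisfy
\begin{equation}\label{eq:delta}
\delta:=\Big(\|M_0-J\|_J^2+c_2^2\sum_{k\ge0}\big[1+f'(q^k\|x_0-x_*\|)\big]^2\Big)^{1/2}\le\min\Big\{\frac1{300},\frac{1-\chi}{20c_1}\Big\},
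\end{equation}
as is the case whenever $(x_0,M_0)$ is close enough to $(x_*,J)$. Then every $M_k$ is invertible, the method can stop only at $x_*$, and
\begin{equation}\label{eq:lin}
\|M_k-J\|_J\le3\delta,\qquad \|x_{k+1}-x_*\|\le q\|x_k-x_*\|.
\end{equation}
Moreover, there are numbers $\rho_k\ge0$ such that
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le(\chi_k+\rho_k)\|x_k-x_*\|,\qquad \Big(\sum_k\rho_k^2\Big)^{1/2}\le\frac{15c_1\delta}{1-\chi}.
\end{equation}
In particular, the convergence is superlinear if $\chi_k\to0$. If $\chi=0$, then
\begin{equation}\label{eq:explicit}
\|x_k-x_*\|\le\big(15c_1\delta/\sqrt k\big)^k\|x_0-x_*\|,\quad k\ge1.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:maj} is implied by the majorant condition of \cite{GO}. Condition {\bf h2} is of square-Dini type; such conditions have been used for BFGS updates, see for instance \cite{An}. The residual control follows \cite{Mo,GO}, with $M_k$ in the place that $F'(x_k)$ has in \cite{GO}. By \eqref{eq:rate}, the asymptotic ratio is at most $\limsup\chi_k$, which is the bound of \cite[Theorem~1]{GO} for $M_k=F'(x_k)$. Estimate \eqref{eq:explicit} has the form obtained in \cite{LYZ} for the unconstrained Broyden method.
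\end{remark}

\begin{remark}\label{rem:floor}
For the Bogle--Perkins update, the first assumption says that $J_{ij}\ne0$ for all $(i,j)\in Z$. It holds for every $J$ if $g\equiv1$, or if $g(m)=\max\{|m|,\tau\}$ with $\tau>0$. The latter weight reproduces the Bogle--Perkins update as long as no entry in $Z$ has modulus below $\tau$.
\end{remark}

The next theorem shows that, for the Bogle--Perkins update, Theorem~\ref{th:pos} extends to no other pair $(Z,J)$.

\begin{theorem}\label{th:conv}
Let $g(m)=|m|$, $r_k=0$, $\theta_k=0$ and $x_*\in\operatorname{int}C$. Suppose that $J_{il}=0$ for some $(i,l)\in Z$.
\begin{itemize}
\item[a)] There are an index $j$ with $J_{ij}\ne0$ and initial pairs $(x_0,M_0)$ tending to $(x_*,J)$ along which $(M_1)_{ij}\to J_{ij}/2$.
\item[b)] If $x_*=0$ and $F(x)=Jx+\langle \be_l,x\rangle^2\be_i$, there are initial pairs tending to $(0,J)$ for which $F(x_1)\neq0$ and $M_1$ is singular.
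\end{itemize}
In both cases $M_0$ can be taken with no zero entry in $Z$.
\end{theorem}

These initial pairs are special, and one might expect convergence from most starting points when $M_0=F'(x_0)$. This is false. By the \emph{Bogle--Perkins iteration} we mean $x_{k+1}=x_k-M_k^{-1}F(x_k)$ together with \eqref{eq:upd} for $g(m)=|m|$.

\begin{theorem}\label{th:div}
There is a polynomial bijection $F:\R^{63}\to\R^{63}$ of degree four, with $F(0)=0$ and constant nonzero Jacobian determinant, that has the following properties. Here $Z$ is the set of entries of $F'$ that are not identically zero.
\begin{itemize}
\item[a)] Newton's method reaches $0$ from every point in at most two steps.
\item[b)] Let $\mathcal D$ be the set of $x_0$ for which the Bogle--Perkins iteration with $M_0=F'(x_0)$ is defined for all $k$ and satisfies $\|x_k\|\ge c\,(3/2)^k$ for some $c=c(x_0)>0$. Then
\[
\lim_{\varepsilon\downarrow0}\frac{\operatorname{vol}(\mathcal D\cap B(0,\varepsilon))}{\operatorname{vol}B(0,\varepsilon)}=1.
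\]
\end{itemize}
Consequently, for every compact convex $C$ with $0\in\operatorname{int}C$ and every $x_0\in\mathcal D\cap C$, the secant INL-CondG method with $g(m)=|m|$, $M_0=F'(x_0)$, $r_k=0$ and $\theta_k=0$ reaches the boundary of $C$.
\end{theorem}

\begin{remark}\label{rem:restart}
Restarts do not guarantee local convergence either. The schedule in \cite{GO} recomputes the Jacobian at $k=0,1,6,11,\dots$. Use it with exact Jacobians, $r_k=0$ and $\theta_k=0$ on
\[
F(t,u_1,\dots,u_{16},v)=\Big(t,\ u_1+t^2,\dots,u_{16}+t^2,\ v+\sum_{j}u_j^2+8t^4\Big),
\]
with $0\in\operatorname{int}C$ and $x_0=(t,0,\dots,0)$, where $t\ne0$ is small. Then $x_1=(0,t^2,\dots,t^2,24t^4)$ and $x_2=(0,\dots,0,16t^4)$. The first Bogle--Perkins update replaces the coefficient of $v$ by
\[
1+\frac{(-8t^4)(16t^4)}{64t^8+16\cdot4t^8}=0.
\]
Thus $M_2$ is singular while $F(x_2)\ne0$.
\end{remark}

We end this section by specializing Theorem~\ref{th:pos} to the two classes of functions treated in \cite{GO}.

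\begin{corollary}
Assume that $B(x_*,R)\subset\Omega$ and that one of the following conditions holds.
\begin{itemize}
\item[a)] (H\"older) $\|J^{-1}[F'(x)-J]\|\le H\|x-x_*\|^p$ on $B(x_*,R)$, where $0<p\le1$.
\item[b)] (Smale) $F$ is analytic and $\gamma:=\sup_{m>1}\|J^{-1}F^{(m)}(x_*)/m!\|^{1/(m-1)}\le1/(4R)$. In this case put $H=4\gamma$ and $p=1$.
\end{itemize}
Then \eqref{eq:maj}, {\bf h1} and {\bf h2} hold for a function $f$ for which
\[
\delta^2=\|M_0-J\|_J^2+\frac{c_2^2H^2\|x_0-x_*\|^{2p}}{1-q^{2p}}.
\]
\end{corollary}
\begin{proof}
In case (a), take $f(t)=Ht^{p+1}/(p+1)-t$ and sum the geometric series in \eqref{eq:delta}. In case (b), with $t=\|x-x_*\|$, the Taylor series of $F'$ gives $\|J^{-1}[F'(x)-J]\|\le(1-\gamma t)^{-2}-1\le4\gamma t$, so (a) applies.
\end{proof}

\section{Proof of Theorem~\ref{th:pos}}\label{sec:pos}

Each update is a projection in a different norm, and we have no summable bound on the changes of norm. We therefore replace the squared distance to $J$ by a potential whose gradient at $M$, in the inner product $\langle\cdot,\cdot\rangle_M$, is exactly $2(M-J)$. We first prove a descent inequality for this potential and then prove the theorem.

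For $(i,j)\in Z$ put $g_{ij}=g(J_{ij})$ and $\varphi_{ij}(s)=g(J_{ij}+g_{ij}s)/g_{ij}$. Each $\varphi_{ij}$ is $1$-Lipschitz and $\varphi_{ij}(0)=1$. For $M\in\cS$ with $\|M-J\|_J\le1/30$ define
\[
V(M)=\sum_{(i,j)\in Z}v_{ij}\Big(\frac{M_{ij}-J_{ij}}{g_{ij}}\Big),\qquad v_{ij}(t)=\int_0^t\frac{2s}{\varphi_{ij}(s)^2}\,ds.
\]
For $g(m)=|m|$ the summands are $2[J_{ij}/M_{ij}-1-\log(J_{ij}/M_{ij})]$, so $V$ is an entrywise analogue of the trace and log-determinant potential of Byrd and Nocedal \cite{BN}. Since $|\varphi_{ij}(s)-1|\le1/30$ for $|s|\le1/30$, we have
\begin{equation}\label{eq:V}
0.9\|M-J\|_J^2\le V(M)\le1.1\|M-J\|_J^2.
\end{equation}
On the same interval, $v_{ij}'$ is Lipschitz with constant at most $2(30/29)^2+(4/30)(30/29)^3<2.3$.

\begin{lemma}\label{lem:pot}
Suppose that $G\in\cS$ satisfies $G(x_{k+1}-x_k)=F(x_{k+1})-F(x_k)$, and that $\|M_k-J\|_J$ and $\|G-J\|_J$ are at most $1/100$. Then $\|M_{k+1}-J\|_J\le1/30$ and
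\[
V(M_{k+1})\le V(M_k)-\tfrac12\|M_{k+1}-M_k\|_J^2+4\|G-J\|_J^2.
\]
\end{lemma}
\begin{proof}
Write $M=M_k$, $\Delta=M_{k+1}-M_k$ and $d=x_{k+1}-x_k$. The Lipschitz property of $g$ gives
\[
\|A\|_J/1.01\le\|A\|_M\le\|A\|_J/0.99,\quad A\in\cS.
\]
Formula \eqref{eq:upd} is, row by row, the $\langle\cdot,\cdot\rangle_M$-orthogonal projection of $M$ onto $\{A\in\cS:Ad=Gd\}$. (As the weights are positive, a zero denominator means that the constraint on that row is void.) Hence
\[
\langle M-G,\Delta\rangle_M=-\|\Delta\|_M^2,\qquad \|\Delta\|_M\le\|M-G\|_M.
\]
The second relation yields $\|\Delta\|_J\le0.021$, so $\|M_{k+1}-J\|_J\le1/30$. The derivative of $V$ at $M$ along $\Delta$ is $2\langle M-J,\Delta\rangle_M$. Using the Lipschitz bound for $v'_{ij}$ and the first relation, we obtain
\begin{align*}
V(M_{k+1})-V(M)&\le-2\|\Delta\|_M^2+2\langle G-J,\Delta\rangle_M+1.15\|\Delta\|_J^2\\
&\le-0.8\|\Delta\|_J^2+2.1\|G-J\|_J\|\Delta\|_J.
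\end{align*}
The result follows from $2.1ab\le4a^2+0.3b^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:pos}]
Put $e_k=x_k-x_*$, $\psi=1+f'$, $\varepsilon_k=c_2\psi(q^k\|e_0\|)$ and $\Delta_k=M_{k+1}-M_k$. By {\bf h1},
\[
\sum_{k\ge0}\psi(q^kt)^2\le\psi(t)^2+\frac1{\log(1/q)}\int_0^t\frac{\psi(s)^2}s\,ds.
\]
So {\bf h2} implies that $\delta\to0$ as $(x_0,M_0)\to(x_*,J)$. Also, by \eqref{eq:maj},
\begin{equation}\label{eq:eps}
\|F'(x)-J\|_J\le\varepsilon_k\le\delta\quad\text{if }x\in C\text{ and }\|x-x_*\|\le q^k\|e_0\|.
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
\|e_k\|\le q^k\|e_0\|,\quad \|M_k-J\|_J\le3\delta,\quad V(M_k)+\tfrac12\sum_{j<k}\|\Delta_j\|_J^2\le V(M_0)+4\sum_{j<k}\varepsilon_j^2.
\end{equation}
This is clear for $k=0$. Note that the right-hand side of the last inequality is at most $4\delta^2$.

Assume \eqref{eq:ind} for some $k$. Since $\|J^{-1}M_k-I\|\le3c_1\delta\le3/20$, the matrix $M_k$ is invertible and $\|M_k^{-1}J\|\le5/4$. Integrating $F'$ over $[x_*,x_k]$ and using \eqref{eq:eps} gives $\|J^{-1}F(x_k)-e_k\|\le c_1\delta\|e_k\|$. In particular, $F(x_k)=0$ only if $e_k=0$. For $e_k\ne0$ define
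\[
E_k=F(x_k)-M_ke_k,\qquad p_k=\|J^{-1}E_k\|/\|e_k\|.
\]
The preceding bounds give $p_k\le4c_1\delta$ and $\|M_k^{-1}F(x_k)-e_k\|\le\frac54p_k\|e_k\|$. By \eqref{eq:res}, we also have $\|M_k^{-1}r_k\|\le\vartheta_k\|M_k^{-1}F(x_k)\|$. As in \cite[Lemma~4]{GM}, taking $u=x_*$ in \eqref{eq:condg} gives $\|e_{k+1}\|^2\le\|y_k-x_*\|^2+2\theta_k\|s_k\|^2$. Therefore
\begin{equation}\label{eq:one}
\|e_{k+1}\|\le\|M_k^{-1}F(x_k)-e_k\|+\chi_k\|M_k^{-1}F(x_k)\|\le\big(\chi_k+\tfrac52p_k\big)\|e_k\|\le q\|e_k\|,
\end{equation}
where the last step uses $10c_1\delta\le(1-\chi)/2$.

Let $G$ be the mean of $F'$ over $[x_k,x_{k+1}]$. By \eqref{eq:eps}, $\|G-J\|_J\le\varepsilon_k$. Lemma~\ref{lem:pot} now gives the last inequality of \eqref{eq:ind} for $k+1$, and then \eqref{eq:V} gives the second. This completes the induction. It proves \eqref{eq:lin} and the bound $\sum_k\|\Delta_k\|_J^2\le8\delta^2$.

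It remains to bound $p_k$. The secant equation holds along $x_{k+1}-x_k$, which need not be parallel to $s_k$. However, it implies $E_{k+1}=F(x_k)-M_{k+1}e_k$, that is,
\[
E_k=E_{k+1}+\Delta_ke_k.
\]
Hence $p_k\le qp_{k+1}+c_1\|\Delta_k\|_J$. If the method stops, we set $p_k$ and $\Delta_k$ to zero from that index on, and the inequality remains valid. Since $\{p_k\}$ is bounded, we get $p_k\le c_1\sum_{j\ge0}q^j\|\Delta_{k+j}\|_J$. Minkowski's inequality then yields
\[
\Big(\sum_kp_k^2\Big)^{1/2}\le\frac{3c_1\delta}{1-q}=\frac{6c_1\delta}{1-\chi}.
\]
With $\rho_k=\frac52p_k$, this and \eqref{eq:one} prove \eqref{eq:rate}. Finally, \eqref{eq:explicit} follows from the arithmetic--geometric mean inequality applied to $\rho_0^2,\dots,\rho_{k-1}^2$.
\end{proof}

\section{Proofs of Theorems~\ref{th:conv} and \ref{th:div}}\label{sec:neg}

In this section $g(m)=|m|$. We first prove Theorem~\ref{th:conv}. We then construct a linear system on which one wrong sign in the matrix causes divergence. Finally, we embed it in a polynomial system whose first three steps produce that sign.

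We will use the following consequence of \eqref{eq:upd}:
\begin{equation}\label{eq:rel}
|(M_{k+1})_{ij}-M_{ij}|\le|M_{ij}|\,\frac{|[F(x_{k+1})-F(x_k)-Md]_i|}{\big(\sum_lM_{il}^2d_l^2\big)^{1/2}}.
\end{equation}
In the Bogle--Perkins iteration the bracket equals $F(x_{k+1})$. Moreover, if $F_i$ is linear and row $i$ of $M_0$ is exact, then this row never changes and $F_i(x_k)=0$ for all $k\ge1$.

\begin{proof}[\bf Proof of Theorem~\ref{th:conv}]
Since $\sum_jJ_{ij}(J^{-1})_{ji}=1$, we can fix $j$ such that $J_{ij}\neq0$ and $w:=(J^{-1})_{ji}\ne0$. Clearly $j\ne l$. For $M_0$ near $J$, any small vector $d$ can be made the first step, by taking $x_0=F^{-1}(-M_0d)$ with $F^{-1}$ the local inverse of $F$.

(a) Fix $M=M_0\in\cS$ near $J$ with no zero entry in $Z$, and take $d=\tau(\be_j/M_{ij}+\be_l/M_{il})$. The denominator of row $i$ in \eqref{eq:upd} is $2\tau^2$, and the bracket is $\tau(J_{ij}/M_{ij}-2)+o(\tau)$. Hence $(M_1)_{ij}\to J_{ij}/2$ as $\tau\to0$. Since $M_0$ can be arbitrarily close to $J$, (a) follows.

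(b) Take $d=t\be_l+swt^2\be_j$, with $t>0$ small and $s\in[1/2,2]$. Suppose first that $M_0=J$. Then $x_0=-d+O(t^2)$ and $x_1=O(t^2)$, so $F(x_1)=F(x_1)-F(x_0)-Jd=-t^2(1+O(t))\be_i$. Only the entry $(i,j)$ is updated, and
\[
M_1=J-\frac{1+O(t)}{sw}\be_i\be_j^T,\qquad \frac{\det M_1}{\det J}=1-\frac{1+O(t)}s.
\]
Fix $t$ so small that $F(x_1)\ne0$ for all $s$ and this determinant has opposite signs at $s=1/2$ and $s=2$.

Now let $M_0\to J$ through matrices of $\cS$ with no zero entry in $Z$. Then $M_1$ is continuous in $s$ and converges uniformly to the matrix above. This is clear for the rows in which $J$ has a nonzero entry in column $j$ or $l$, because their denominators stay away from zero. In any other row, the bracket in \eqref{eq:rel} is the corresponding component of $-M_0d$. So only the entries in columns $j$ and $l$ change, by at most $\sqrt2$ times their size, and these entries tend to zero. The intermediate value theorem in $s$ gives (b).
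\end{proof}

\subsection{A linear system on which the iteration diverges}

Write $z=(a,a',b_1,\dots,b_{50})\in\R^{52}$. For a parameter $K>0$, define the nonsingular matrix $A$ by
\begin{equation}\label{eq:A}
Az=\Big(a+\frac1{50}\sum_{j=1}^{50}b_j,\ \ b_1+K(a-a'),\ \ a'-a,\ \ b_2-b_1,\ \dots,\ b_{50}-b_1\Big).
\end{equation}
Call a pair $(z,M)$ \emph{admissible} if $a'=a$, all $b_j$ have a common value $b$, and $M$ vanishes wherever $A$ does and agrees with $A$ outside the first two rows. The Bogle--Perkins iteration for $Az=0$ preserves admissibility.

In the first row of $M$, let $\alpha$ be the coefficient of $a$ and let $\pi\in\R^{50}$ collect those of the $b_j$. In the second row, let $\beta,\nu,\nu'$ be the coefficients of $b_1,a,a'$. Put
\[
P=\sum_j\pi_j,\qquad Q=\nu+\nu',\qquad \kappa=\|(\nu,\nu')\|.
\]
Then $M$ is invertible exactly when $\alpha\beta\ne PQ$, and the increments of $a$ and $b$ solve
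\begin{equation}\label{eq:step}
\alpha d_a+Pd_b=-(a+b),\qquad Qd_a+\beta d_b=-b.
\end{equation}
We mark updated quantities by $+$. If $P,\kappa,d_a,d_b$ are nonzero, \eqref{eq:upd} gives
\begin{equation}\label{eq:coef}
\alpha_+-\alpha=\frac{\alpha^2d_a(a_++b_+)}{\alpha^2d_a^2+\|\pi\|^2d_b^2},\qquad
|\beta_+-\beta|\le\frac{\beta^2|d_bb_+|}{\kappa^2d_a^2},\qquad
|\kappa_+-\kappa|\le\frac{|b_+|}{|d_a|}.
\end{equation}
By the secant equation, the updated pair then satisfies
\begin{equation}\label{eq:sec}
P=1+(1-\alpha)/h,\qquad Q=(1-\beta)h,
\end{equation}
where $h=d_b/d_a$ is the slope of the step that produced it. For such a pair with $a\ne0$, put $s=b/(ha)$.

\begin{lemma}\label{lem:trap}
Let $\bar\beta=49/33$. There is $\varepsilon_1>0$, independent of $K$, with the following property. Suppose that an admissible pair with $a\ne0$ satisfies \eqref{eq:sec} and
\begin{equation}\label{eq:trap}
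-\varepsilon_1<\alpha\le0,\quad|\beta-\bar\beta|<\varepsilon_1,\quad|s+3/8|<\varepsilon_1,\quad0<|h|<\varepsilon_1\min\{1,\kappa\}.
\end{equation}
Then the iteration from this pair is defined for all $k$, and $|a_+|\ge\frac32|a|$ at every step.
\end{lemma}
\begin{proof}
Write $d_a=\lambda a$ and $d_b=\mu ha$. By \eqref{eq:sec}, system \eqref{eq:step} becomes
\begin{equation}\label{eq:norm}
\alpha\lambda+(1-\alpha+h)\mu=-(1+sh),\qquad(1-\beta)\lambda+\beta\mu=-s,
\end{equation}
whose determinant is $\alpha\beta-PQ$. In these terms,
\[
a_+=(1+\lambda)a,\quad b_+=(s+\mu)ha,\quad h_+=\frac\mu\lambda h,\quad s_+=\frac{\lambda(s+\mu)}{\mu(1+\lambda)}.
\]
At $(\alpha,\beta,h)=(0,\bar\beta,0)$ the determinant is $16/33$, $\mu=-1$ and $\lambda=\frac{33}{16}(s-\bar\beta)$. For $\bar s_0=-3/8$ and $\bar s_1=\bar\beta+3/8$, this gives $\lambda=-491/128$ and $\lambda=99/128$, respectively.

Hence there are small closed balls $U_0$, $U_1$, with $U_i$ centered at $(s,\alpha,\beta,h)=(\bar s_i,0,\bar\beta,0)$, on which the determinant, $\lambda$, $\mu$ and $1-\alpha+h$ are bounded away from zero and
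\begin{equation}\label{eq:U}
|1+\lambda|\ge\tfrac32,\qquad\lambda\big(1+\lambda+(s+\mu)h\big)>0,\qquad
\Big|\frac\mu\lambda\Big|\le\begin{cases}1/3&\text{on }U_0,\\3/2&\text{on }U_1.\end{cases}
\end{equation}
Solving \eqref{eq:norm} at $h=0$ shows that, on these balls,
\begin{equation}\label{eq:mob}
s_+=\Phi_{\alpha,\beta}(s)+O(|h|),\qquad \Phi_{\alpha,\beta}(s)=\frac{\beta/(1-\alpha)-s}{1-\alpha s/(1-\beta)}.
\end{equation}
The M\"obius map $\Phi_{\alpha,\beta}$ has trace zero, so it is an involution. Also, $\Phi_{0,\bar\beta}$ exchanges $\bar s_0$ and $\bar s_1$.

Number the iterates from $0$. Suppose that, for all $j\le k$, we have $(s_j,\alpha_j,\beta_j,h_j)\in U_{j\bmod2}$, $\alpha_0\le\alpha_j\le0$ and $\kappa_j\ge\kappa_0/2$. Below, $L$ is a constant that depends only on $U_0$ and $U_1$. By \eqref{eq:U}, $|h_j|$ is at least halved every two steps, and $\sum_{j\le k+1}|h_j|\le3|h_0|$. The Cauchy--Schwarz inequality gives
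\[
\|\pi\|^2d_b^2\ge\frac{(Pd_b)^2}{50}=\frac{(1-\alpha+h)^2\mu^2a^2}{50}.
\]
So \eqref{eq:coef} and \eqref{eq:U} imply, for $j\le k$,
\[
0\le\alpha_{j+1}-\alpha_j\le L\alpha_j^2,\qquad|\beta_{j+1}-\beta_j|\le Lh_j^2/\kappa_0^2,\qquad|\kappa_{j+1}-\kappa_j|\le L|h_j|.
\]
If $6L\varepsilon_1\le1$, it follows that $\alpha_0\le\alpha_{k+1}\le0$ and $\kappa_{k+1}\ge\kappa_0/2$. Moreover, the total variations of $\alpha_j$ and $\beta_j$ up to index $k+1$ are at most $\varepsilon_1$ and $9L\varepsilon_1^2$, respectively.

Finally, \eqref{eq:mob} gives $|s_1-\bar s_1|\le L\varepsilon_1$ and, because $\Phi_{\alpha,\beta}$ is an involution,
\[
|s_{j+1}-s_{j-1}|\le L\big(|h_{j-1}|+|h_j|+|\alpha_j-\alpha_{j-1}|+|\beta_j-\beta_{j-1}|\big),\quad1\le j\le k.
\]
Summing, we see that $(s_{k+1},\alpha_{k+1},\beta_{k+1},h_{k+1})$ lies within $O(\varepsilon_1)$ of the center of $U_{(k+1)\bmod2}$, uniformly in $k$. For small $\varepsilon_1$ this closes the induction, and \eqref{eq:U} gives the growth of $|a|$.
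\end{proof}

We next define the pair that the nonlinear system will approach. For a parameter $Y$, put
\[
\zeta=(-1,-1,Y,\dots,Y),\qquad \xi=A\zeta=(Y-1,Y,0,\dots,0).
\]
Let $\widehat A$ agree with $A$ outside the first two rows and, for $i=1,2$, set
\begin{equation}\label{eq:Ahat}
\widehat A_{ij}=A_{ij}+\frac{2\xi_iA_{ij}^2\zeta_j}{D_i},\qquad D_i=4\sum_jA_{ij}^2\zeta_j^2+\frac{\xi_i^2}8.
\end{equation}

\begin{lemma}\label{lem:entry}
There are $K>0$ and $Y>5$ such that, for every admissible $(z,M)$ close enough to $(\zeta,\widehat A)$ and every $S\ne0$, one step from $(Sz,M)$ is defined and gives a pair satisfying the hypotheses of Lemma~\ref{lem:trap}.
\end{lemma}
\begin{proof}
Multiplying $z$ by $S$ multiplies the iterates by $S$ and changes neither the matrices nor $h$ and $s$. So we take $S=1$. We have $D_1=4+2Y^2/25+(Y-1)^2/8$ and $D_2=33Y^2/8+8K^2$, and the coefficients of $\widehat A$ satisfy
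\[
\alpha=1-\frac{2(Y-1)}{D_1},\quad P=1+\frac{Y(Y-1)}{25D_1},\quad\beta=1+\frac{2Y^2}{D_2},\quad Q=-\frac{4YK^2}{D_2},\quad\kappa\ge\sqrt2K.
\]

First let $Y=5$, and take one step from $(\zeta,\widehat A)$. Here $D_1=8$, $\alpha=0$ and $P=11/10$, so $\alpha\beta\ne PQ$. System \eqref{eq:step} gives
\[
d_b=-\frac{40}{11},\qquad b_+=\frac{15}{11},\qquad d_a=-\frac{5+\beta d_b}{Q}.
\]
As $K\to0$, we have $\beta\to\bar\beta$ and $5+\beta d_b\to-145/363$, so $|d_a|$ has exact order $K^{-2}$. By \eqref{eq:coef},
\[
\alpha_+=0,\quad\beta_+\to\bar\beta,\quad\kappa_+\ge\sqrt2K-O(K^2),\quad0<|h_+|=O(K^2),\quad s_+=\frac{b_+}{d_b}\,\frac{d_a}{a_+}\to-\frac38.
\]
We can therefore fix $K>0$ such that the new pair satisfies \eqref{eq:trap}.

With this $K$, all the conditions except $\alpha_+\le0$ persist under small changes of $Y$ and of the admissible starting pair. The function $D_1-2(Y-1)$ vanishes at $Y=5$ with derivative $-1/5$. So, for $Y$ slightly larger than $5$, the coefficient $\alpha$ of $\widehat A$, and of every matrix close enough to it, is negative and small. By \eqref{eq:coef}, we then have $\alpha_+=\alpha+O(\alpha^2)<0$.
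\end{proof}

\subsection{The polynomial system}

\begin{proof}[\bf Proof of Theorem~\ref{th:div}]
Fix $K$ and $Y$ as in Lemma~\ref{lem:entry}. Write $x=(t,u_1,u_2,w_1,\dots,w_8,z)$ with $z\in\R^{52}$, put $\sigma=w_1+\dots+w_8$, and define
\begin{equation}\label{eq:F}
F(x)=\big(t,\ \ u_1+t^2,\ \ u_2+t^2,\ \ (w_j-u_1+u_2)_{j=1}^8,\ \ Az+\sigma^4\xi\big).
\end{equation}
This map is block triangular, so it is a bijection and $\det F'=\det A$. One Newton step from $x_0=(t,u,w,z_0)$ gives
\begin{equation}\label{eq:x1}
x_1=(0,\ t^2,\ t^2,\ 0,\dots,0,\ 3\sigma_0^4\zeta),
\end{equation}
where $\sigma_k$ denotes the value of $\sigma$ at $x_k$. At this point $F'(x_1)=J$ and $F(x_1)=Jx_1$, which proves (a).

For (b), let $\Gamma$ be a compact set of unit vectors on which the six linear forms $t$, $u_1$, $u_2$, $u_1-u_2$, $\sigma$ and $a$ do not vanish. The complement of $\Gamma$ in the sphere can be given arbitrarily small measure, so it suffices to prove that $\varepsilon\Gamma\subset\mathcal D$ for all small $\varepsilon>0$. Let $x_0\in\varepsilon\Gamma$. All estimates below are uniform in $x_0/\varepsilon\in\Gamma$, and $t,u_1,u_2$ denote the initial values. Since $M_0=F'(x_0)$, the first iterate is \eqref{eq:x1}.

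\emph{The first eleven coordinates.} These evolve independently of $z$, and their block of $M_k$ is lower triangular. The first update changes the coefficient of $u_i$ in the equation $u_i+t^2=0$ to
\[
m_i=1+\frac{t^2(t^2-u_i)}{(t^2-u_i)^2+4t^4}=1-\frac{t^2}{u_i}+O(\varepsilon^2).
\]
The $t$-coordinate stays zero from $x_1$ on. Hence the $u_i$-coordinate of $x_2$ is $t^2(1-1/m_i)=-t^4/u_i+O(\varepsilon^4)$, and the second update restores the coefficient $1$ exactly. It follows that the first eleven coordinates of $x_k$ vanish for all $k\ge3$. For $k\ge1$, each $w_j$-coordinate of $x_k$ equals $\sigma_k/8$, and
\[
\sigma_1=0,\qquad\sigma_2=8t^4\Big(\frac1{u_2}-\frac1{u_1}\Big)+O(\varepsilon^4),\qquad\sigma_k=0\quad(k\ge3).
\]
By the choice of $\Gamma$, the number $S:=4\sigma_0^3\sigma_2$ has exact order $\varepsilon^6$.

In the last $52$ rows of $M_k$, let $A_k$ be the block acting on $z$ and $B_k$ the block acting on $w$. Thus $A_0=A$, and every column of $B_0$ is $4\sigma_0^3\xi$. Only the first two of these rows are ever updated. In both of them $A$ has a nonzero coefficient of $a$, so the increment of $a$ gives a lower bound for the denominators in \eqref{eq:rel}.

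\emph{The step from $x_0$ to $x_1$.} The increment of $a$ has exact order $\varepsilon$, and the last block of $F(x_1)$ is $3\sigma_0^4\xi=O(\varepsilon^4)$. By \eqref{eq:rel}, the entries of $A_1$ and $B_1$ are those of $A$ and $B_0$ multiplied by $1+O(\varepsilon^3)$. In particular, $M_1$ is invertible.

\emph{The step from $x_1$ to $x_2$.} Each $w_j$ changes by $\sigma_2/8$, so
\[
A_1(z_2-z_1)=-Az_1-S\xi+O(\varepsilon^9).
\]
As $z_1=3\sigma_0^4\zeta=O(\varepsilon^4)$, this gives $z_2=-S\zeta+O(\varepsilon^7)$. The increment of $a$ has exact order $\varepsilon^4$, and the last block of $F(x_2)$ is $Az_2+\sigma_2^4\xi=-S\xi+O(\varepsilon^7)$. By \eqref{eq:rel}, the entries of $A_2$ and $B_2$ are those of $A$ and $B_0$ multiplied by $1+O(\varepsilon^2)$. In particular, $M_2$ is invertible.

\emph{The step from $x_2$ to $x_3$.} Each $w_j$ changes by $-\sigma_2/8$, so $A_2(z_3-z_2)=2S\xi+O(\varepsilon^7)$. Hence
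\[
z_3-z_2=2S\zeta+O(\varepsilon^7),\qquad z_3=S\zeta+O(\varepsilon^7),
\]
and the last block of $F(x_3)$ is $S\xi+O(\varepsilon^7)$. The residual now has the same order as the step. For rows $i=1,2$ of this block, the denominator in \eqref{eq:upd} is
\[
\Big(\sum_jA_{ij}^2(2S\zeta_j)^2+8\Big(\frac{S\xi_i}8\Big)^2\Big)(1+O(\varepsilon))=S^2D_i(1+O(\varepsilon)).
\]
Comparing with \eqref{eq:Ahat}, we conclude that
\[
(z_3/S,\,A_3)=(\zeta,\widehat A)+O(\varepsilon).
\]

\emph{The remaining steps.} The pair $(z_3,A_3)$ is admissible, because the last $50$ equations in \eqref{eq:F} are linear. From $k=3$ on, the first eleven coordinates stay at zero, so $B_k$ contributes neither to the steps nor to the denominators. Thus $(z_k,A_k)$ follows exactly the Bogle--Perkins iteration for $Az=0$. For small $\varepsilon$, Lemmas~\ref{lem:entry} and \ref{lem:trap} show that every $M_k$ is invertible, that $a_4\ne0$, and that $|a_{k+1}|\ge\frac32|a_k|$ for $k\ge4$. Hence $x_0\in\mathcal D$, which proves (b).

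Finally, the constrained method agrees with this iteration until the first time that $y_k\notin C$. This time is finite because $C$ is bounded, and the projection of that $y_k$ lies on the boundary of $C$.
\end{proof}

\section*{Final remarks}

Theorems~\ref{th:pos} and \ref{th:conv} identify the pairs $(Z,J)$ for which the Bogle--Perkins update has a local convergence guarantee: they are exactly those for which $J$ has no zero entry in $Z$. Theorem~\ref{th:div} shows that, outside this class, divergence can be typical even with an exact initial Jacobian. The restart schedule of \cite{GO} does not prevent breakdown (Remark~\ref{rem:restart}), whereas a positive lower bound on the weights gives local convergence with no restarts (Remark~\ref{rem:floor}).

The negative results concern exact solves and exact projections, and we do not claim that they account for the particular failures reported in \cite{GO}. We have not tried to minimize the dimension in Theorem~\ref{th:div}. We also do not know whether periodic restarts always give convergence from a set of density one at the root.

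\begin{thebibliography}{99}\small
\bibitem{An} N.~T. An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.
\bibitem{BP} I.~D.~L. Bogle and J.~D. Perkins, A new sparsity preserving quasi-Newton update for solving nonlinear equations, \emph{SIAM J. Sci. Statist. Comput.} 11 (1990), 621--630.
\bibitem{Br} C.~G. Broyden, The convergence of an algorithm for solving sparse nonlinear systems, \emph{Math. Comp.} 25 (1971), 285--294.
\bibitem{BDM} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e, On the local and superlinear convergence of quasi-Newton methods, \emph{J. Inst. Math. Appl.} 12 (1973), 223--245.
\bibitem{BN} R.~H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.
\bibitem{SFS} P.~C. da Silva Junior, O.~P. Ferreira and G.~N. Silva, Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations, arXiv:2503.06206, 2025.
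\bibitem{DW} J.~E. Dennis and H.~F. Walker, Convergence theorems for least-change secant update methods, \emph{SIAM J. Numer. Anal.} 18 (1981), 949--987.
\bibitem{GM} M.~L.~N. Gon\c calves and J.~G. Melo, A Newton conditional gradient method for constrained nonlinear systems, \emph{J. Comput. Appl. Math.} 311 (2017), 473--483.
\bibitem{GO} M.~L.~N. Gon\c calves and F.~R. Oliveira, An inexact Newton-like conditional gradient method for constrained nonlinear systems, arXiv:1705.07684, 2017.
\bibitem{GO2} M.~L.~N. Gon\c calves and F.~R. Oliveira, On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems, arXiv:1806.01669, 2018.
\bibitem{LYZ} D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974, 2021.
\bibitem{MMP} L. Marini, B. Morini and M. Porcelli, Quasi-Newton methods for constrained nonlinear systems: complexity analysis and applications, \emph{Comput. Optim. Appl.} 71 (2018), 147--170.
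\bibitem{Mz} J.~M. Mart\'inez, Local convergence theory of inexact Newton methods based on structured least change updates, \emph{Math. Comp.} 55 (1990), 143--167.
\bibitem{Ma} E. Marwil, Convergence results for Schubert's method for solving sparse nonlinear equations, \emph{SIAM J. Numer. Anal.} 16 (1979), 588--604.
\bibitem{Mo} B. Morini, Convergence behaviour of inexact Newton methods, \emph{Math. Comp.} 68 (1999), 1605--1613.
\bibitem{Sc} L.~K. Schubert, Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian, \emph{Math. Comp.} 24 (1970), 27--30.
\end{thebibliography}

\end{document}
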